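# Stochastic SQP with a fixed batch size is an interior-point method: the barrier created by heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which problem a stochastic sequential quadratic programming (SQP) method with non-negativity bounds solves when its batch size is held fixed. Suppose first that the constraints are exact and affine and that the gradient noise is additive with a finite $p$th moment, $p\in(1,2]$. We show that, almost surely, every accumulation point is stationary for the objective plus a convex barrier determined by the feasible set and the noise law. On the orthant, the height of this barrier is half the noise variance, and Student noise with two degrees of freedom gives exactly the logarithmic barrier. For linear programs with stable noise, the limits form a central path that ends in the relative interior of the optimal face.

We then construct an approximate barrier for nonlinear expectation constraints, with heavy-tailed errors in gradients, constraint values and Jacobians that are Lipschitz in $p$th mean. It shows that a mini-batch SQP method with batch size $B$, without momentum or variance reduction, reaches a KKT residual of order $B^{1-p}$. This is the $p$th power of the estimation error. The bound is dimension-free and sharp for the method. Batches of size $\mathcal O(\epsilon^{-1/(p-1)})$ and $\mathcal O(\epsilon^{-(3p-2)/(p-1)})$ samples in total therefore suffice for an $\epsilon$-KKT point.

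**Keywords** Sequential quadratic programming, heavy-tailed noise, implicit barrier, central path, expectation constraints, sample complexity

## 1 Introduction

This paper concerns the nonconvex problem

$$
\min_{x\in\mathbb R^n}\ f(x):=\mathbb E[\mathbf F(x;\xi)]\quad\text{s.t.}\quad c(x):=\mathbb E[\mathbf C(x;\zeta)]=\mathbf 0,\quad x\ge \mathbf 0, \tag{1.1}
$$

with $m$ equality constraints. The functions are known through samples of $\nabla\mathbf F$, $\mathbf C$ and $\nabla\mathbf C$. The sampling errors have a finite $p$th moment for some $p\in(1,2]$ and may have infinite variance.

Han, Wang, Xu and Zhang [1] proposed the normalized-step method NS-SQP for this setting. Each iteration solves a sampled quadratic program that contains the bounds, and then moves part of the way to its solution. Their guarantees require batches that grow as the tolerance shrinks, whereas their experiments use fixed batches. We ask: *which problem does such a method solve when the batch size is fixed?*

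Curtis, Robinson and Zhou [2] pointed out that bounds make the sampled SQP direction biased even when the gradient estimate is unbiased. This bias has since been treated as an error to be suppressed. It is reduced by accurate estimates in [1, 2] and by momentum in Gao et al. [3]. Other methods add a logarithmic barrier explicitly [4, 5]. In particular, Fang et al. [5] treat heavy-tailed expectation constraints and obtain the rate $T^{-(p-1)/(6p-4)}$ for their KKT residual. For $p=2$, without bounds and with Lipschitz Hessians, Cui et al. [6] obtain $\mathcal O(\epsilon^{-3})$ samples by variance reduction. To our knowledge, the limit of the biased iteration has not been identified.

Our answer draws on ideas from other areas. Chen and Mangasarian [7] smooth the plus function by convolution with a density. One such smoothing, used by Chen and Harker [8] and Kanzow [9], describes the classical central path. Averages of proximal maps are proximal maps [10], which underlies the proximal average [11]. Hofbauer and Sandholm [12] represent randomly perturbed best responses by a deterministic penalty and use it to analyze stochastic fictitious play. Moreau envelopes were used as Lyapunov functions for stochastic model-based methods by Davis and Drusvyatskiy [13].

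### 1.1 Main Challenges

1. A smooth function of a batch mean has a second-order bias, but the SQP step is not smooth. At an active bound with zero gradient, a centered error $\omega$ produces the mean step $\frac12\mathbb E|\omega|$. Estimates of the distance between the sampled and exact steps, such as [1, Lemma 8], therefore cannot certify a residual below the estimation error $B^{(1-p)/p}$.

2. With nonlinear sampled constraints, the barrier changes from one iterate to the next. This change must be controlled to order $B^{1-p}$ per unit of distance, although the sampled Jacobians may be rank deficient and no second derivatives are available.

### 1.2 Contributions

For exact affine constraints and additive noise, we identify the barrier and prove almost-sure stationarity of accumulation points, without convexity of $f$ or a constraint qualification (Theorem 1). On the orthant we give a bijection between noise laws and barriers (Theorem 2). The barrier is infinite at the bound exactly when the part of the noise that pushes away from the bound has infinite variance. For linear programs with stable noise we find the endpoint of the central path and the exact order of the optimality gap (Theorem 3). Proposition 1 describes the rest points of the normalized update of [1].

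For the full problem (1.1), we prove that the attainable KKT residual is $\mathcal O(B^{1-p})$ (Theorem 4) and that this order is sharp (Proposition 2). Table 1 lists the resulting costs. This part uses a penalty SQP step without normalization. Section 5 shows that the normalization and the regularized normal step of [1] each bring back an error of order $B^{(1-p)/p}$.

| Method for (1.1) | Largest constraint batch | Iterations | Constraint samples |
|---|---|---|---|
| NS-SQP, mini-batch [1] | $\epsilon^{-\frac{p+3}{p-1}}$ | $\epsilon^{-2}$ | $\epsilon^{-\frac{3p+1}{p-1}}$ |
| NS-SQP, SPIDER [1] † | $\epsilon^{-\frac{p+2}{p-1}}$ | $\epsilon^{-2}$ | $\epsilon^{-\frac{2p+1}{p-1}}$ |
| Explicit barrier with momentum [5] | $1$ | $\epsilon^{-\frac{6p-4}{p-1}}$ | $\epsilon^{-\frac{6p-4}{p-1}}$ |
| Corollary 1, mini-batch † | $\epsilon^{-\frac1{p-1}}$ | $\epsilon^{-3}$ | $\epsilon^{-\frac{3p-2}{p-1}}$ |

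Table 1: Orders of the costs. Rows marked † assume that the noise is Lipschitz in $p$th mean.

### 1.3 Notations, preliminaries and organization

Norms are Euclidean for vectors and Frobenius for matrices, and $\nabla c(x)\in\mathbb R^{n\times m}$. We write $\Pi_S$ for the projection onto $S$, $\Pi_+$ for the projection onto $\mathbb R^n_+$, and $a_\pm=\max\{\pm a,0\}$. The history before iteration $t$ is $\mathcal F_t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We measure optimality by the three quantities used in [1].

**Definition 1** *The KKT residual at $x\ge\mathbf 0$ is*
$$
\operatorname{Res}(x):=\inf_{\lambda\in\mathbb R^m,\ \mu\ge\mathbf 0}\max\{\|\nabla f(x)+\nabla c(x)\lambda-\mu\|,\ \|c(x)\|,\ \mu^\top x\}.
$$

The following assumptions are used for the general problem in Section 4.

**Assumption 1** *On $\mathbb R^n_+$ we have $f\ge f^*$, $\|\nabla f\|\le M_f$ and $\|\nabla c\|\le L_c$, and $\nabla f$ and $\nabla c$ are $L_f$- and $L_J$-Lipschitz. The constants $M_f,L_c,L_f,L_J$ are positive.*

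**Assumption 2** *Each of the errors $N=\nabla\mathbf F-\nabla f$, $\mathbf C-c$, $\nabla\mathbf C-\nabla c$ satisfies, for $x,z\ge\mathbf 0$,*
$$
\mathbb E N(x)=0,\qquad \mathbb E\|N(x)\|^p\le V^p,\qquad \mathbb E\|N(x)-N(z)\|^p\le V^p\|x-z\|^p .
$$

**Assumption 3** *There are $\nu,\varrho>0$ such that every iterate $x$ satisfies:*

*(a) $\|\Pi_+(x-\nabla c(x)c(x))-x\|\ge\nu\|c(x)\|$;*

*(b) if $\operatorname{Res}(x)\le\varrho$, then $\|[\nabla c(x)z]_{\mathcal I}\|\ge\nu\|z\|$ for all $z\in\mathbb R^m$, where $\mathcal I=\{i:x_i>\varrho\}$.*

Assumption 2 corresponds to Assumptions 3 and 6 of [1]. Assumption 3(a) is the feasibility error bound of [1]. Assumption 3(b) is a near-active linear independence condition like theirs, but we need it only at approximate KKT points.

Section 2 states the method. Section 3 studies the exact barrier, and Section 4 treats the general problem. Section 5 gives examples, and Section 6 concludes.

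## 2 Algorithm framework

At $x\ge\mathbf 0$, given estimates $\tilde\nabla f,\tilde c,\tilde\nabla c$, we compute the classical penalty SQP step [14]

$$
\tilde d:=\arg\min_{d\ge -x}\ \tilde\nabla f^\top d+\tfrac12\|d\|^2+\rho\|\tilde c+\tilde\nabla c^\top d\| . \tag{2.1}
$$

The value $\rho=\infty$ means that the linearized equations are enforced. For finite $\rho$, the step exists for all data. With $\tilde r=\tilde c+\tilde\nabla c^\top\tilde d$, it is characterized by

$$
\tilde d+\tilde\nabla f+\tilde\nabla c\,\tilde\lambda=\tilde\mu,\qquad \mathbf 0\le\tilde\mu\perp x+\tilde d\ge\mathbf 0,\qquad \|\tilde\lambda\|\le\rho,\quad \tilde\lambda^\top\tilde r=\rho\|\tilde r\|. \tag{2.2}
$$

We always select the multiplier $\tilde\lambda$ of least norm.

**Algorithm 1** Stochastic SQP with a fixed batch size

**Input:** $x_1\ge\mathbf 0$, $\rho\in(0,\infty]$, and $\mathcal F_t$-measurable stepsizes $\eta_t\in(0,1]$.

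For $t=1,2,\dots$:

1. Form estimates at $x_t$ from fresh samples.
2. Compute $\tilde d_t$ from (2.1).
3. Set $x_{t+1}=x_t+\eta_t\tilde d_t$.

We call $\bar d(x):=\mathbb E\tilde d$ the *mean step*, and we call $x$ a *rest point* if $\bar d(x)=\mathbf 0$.

## 3 Convergence analysis

In this section $c(x)=A^\top x-b$ is known exactly, $\rho=\infty$, and $x_1$ lies in the feasible set $P$. We assume that $\nabla f$ is bounded by $M_f$ and $L_f$-Lipschitz on $P$. The gradient estimate is $\nabla f(x_t)+\omega_t$, where the $\omega_t$ are independent copies of a centered vector $\omega$ with $\mathbb E\|\omega\|^p<\infty$. Then

$$
\tilde d=\Pi_P(x-\nabla f(x)-\omega)-x. \tag{3.1}
$$

For this gradient estimate, (3.1) is also the direction of [1] and [2] with $H_t=I$, because their normal steps vanish at feasible points.

### 3.1 The implicit barrier

Let $\Psi(z):=\max_{y\in P}\{z^\top y-\frac12\|y\|^2\}$, so that $\nabla\Psi=\Pi_P$. With $*$ denoting the convex conjugate, define

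$$
\Psi_\omega(z):=\mathbb E[\Psi(z-\omega)-\Psi(-\omega)],\qquad \bar\Pi(z):=\mathbb E\,\Pi_P(z-\omega),\qquad \beta:=\Psi_\omega^*-\tfrac12\|\cdot\|^2 .
$$

Both expectations are finite because $\Pi_P$ is Lipschitz and $\omega$ is integrable. The function $\beta$ does not depend on $f$.

**Lemma 1** *The function $\beta$ is proper, closed and convex, its domain lies in $P$, and*
$$
y=\bar\Pi(z)\iff z-y\in\partial\beta(y).
$$
*Hence $x$ is a rest point if and only if $\mathbf 0\in\nabla f(x)+\partial\beta(x)$. If $\omega$ has full support, then $\partial\beta$ is empty on the relative boundary of $P$.*

*Proof.* The convex function $\Psi_\omega$ has the nonexpansive gradient $\bar\Pi$. By Lemma 7(a), $\beta$ is proper, closed and convex, with proximal map $\bar\Pi$. Thus $\operatorname{dom}\partial\beta$ is the range of $\bar\Pi$, which lies in $P$. Since $P$ is closed, it also contains $\operatorname{dom}\beta$.

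If $\bar\Pi(z)$ lies in a proper face of $P$, then $\Pi_P(z-\omega)$ lies in that face almost surely. Take $y\in P$ outside the face. All values of $\omega$ near $z-y$ give projections outside the face, so $\omega$ cannot have full support. $\square$

The last assertion is the sense in which $\beta$ is a barrier: its slope is infinite at the boundary. Its height may be finite.

**Theorem 1** *Suppose that $f+\beta$ is bounded below, which is automatic for bounded $P$. Suppose also that $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^p<\infty$ almost surely. Then, almost surely, $\bar d(x_t)\to\mathbf 0$ and every accumulation point $x$ of Algorithm 1 satisfies*
$$
\mathbf 0\in\nabla f(x)+\partial\beta(x).
$$
*At every such point there are $\lambda$ and $\mu\ge\mathbf 0$ with*
$$
\nabla f(x)+A\lambda=\mu,\qquad \mu^\top x\le\mathbb E\min\{\tfrac14\|\omega\|^2,\ \operatorname{diam}(P)\|\omega\|\}. \tag{3.2}
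$$

*Proof.* Apply Lemma 6 on $P$ to the models
$$
Q_x(u)=f(x)+\nabla f(x)^\top(u-x)+\beta(u).
$$
By (A.4), condition (A.1) holds with $L=2L_f$ and $\delta_1=0$. By Lemma 1, $-\bar d\in\partial Q_x(x+\bar d)$, so (A.2) holds with $d=\bar d$ and $\delta_2=0$. We obtain a function $W$, bounded below, and vectors $w$ with $w^\top\bar d\le-\frac12\|\bar d\|^2$ and $\|w\|\le K^2\|\bar d\|$.

Since $\|\tilde d\|\le M_f+\|\omega\|$, both $\bar d$ and $w$ are bounded by a constant $G$. Applying the quadratic upper bound on $W$ along a fine subdivision of a segment shows that $W$ is $G$-Lipschitz on $P$. For $x,x+s\in P$ we get
$$
W(x+s)-W(x)-w^\top s\le\min\{\tfrac K2\|s\|^2,\,2G\|s\|\}\le C\|s\|^p .
$$
Therefore
$$
\mathbb E_tW(x_{t+1})\le W(x_t)-\tfrac12\eta_t\|\bar d(x_t)\|^2+C'\eta_t^p .
$$
By Lemma 7(b) and (c), almost surely $\sum_t\eta_t\|\bar d(x_t)\|^2<\infty$ and the series $\sum_t\eta_t(\tilde d_t-\bar d(x_t))$ converges.

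Fix such a sample path. The map $\bar d$ is Lipschitz with constant $L'=2+L_f$. Suppose $\|\bar d(x_t)\|\ge2a>0$ for infinitely many $t$. For large such $t$, every $k\ge t$ with $\sum_{t\le j<k}\eta_j\le a/(2L'G)$ satisfies $\|x_k-x_t\|\le a/L'$, and hence $\|\bar d(x_k)\|\ge a$. These indices contribute at least $a^3/(2L'G)$ to the tail of $\sum_k\eta_k\|\bar d(x_k)\|^2$. This is a contradiction. Thus $\bar d(x_t)\to\mathbf 0$, and accumulation points are rest points.

For (3.2), let $g=\nabla f(x)$ and $u\in P$. The projection inequality for (3.1) is $(g+\omega+\tilde d)^\top(x+\tilde d-u)\le0$. It implies
$$
(g+\omega+\tilde d)^\top(x-u)+g^\top\tilde d\le\|\tilde d\|\,(\|\omega\|-\|\tilde d\|). \tag{3.3}
$$
At a rest point, the left side has mean $g^\top(x-u)$. The right side is at most the minimum in (3.2). Linear programming duality for $\min_{u\in P}g^\top u$ now supplies $\lambda$ and $\mu$. $\square$

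**Discussion 1** As on a central path, primal and dual feasibility are exact in (3.2), and only complementarity is perturbed. For batch means on a bounded $P$, the gap is $\mathcal O(B^{1-p})$ by Lemma 7(d). The constant $\frac14$ is attained for $P=\mathbb R_+$, $\omega=\pm\sigma$ and $x=f'(x)=\sigma/2$. On $\mathbb R_+$, (3.2) is equivalent to Scarf's bound on an expected excess [15].

### 3.2 Specialization to bound constraints

If $P=\mathbb R^n_+$, then $\beta$ is a sum of functions of one coordinate, each determined by the corresponding marginal of $\omega$. It suffices to take $n=1$. Write $s=-\beta'$.

**Theorem 2** *Let $P=\mathbb R_+$.*

*(1) The map from the law of $\omega$ to $s$ is a bijection from the centered integrable laws onto the convex nonincreasing functions $s:(0,\infty)\to[0,\infty)$ with $s(\infty)=0$.*

*(2) Up to an additive constant, $\beta(x)=-\tau\log x$ if and only if $\omega/\sqrt{2\tau}$ has Student's distribution with two degrees of freedom.*

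*(3) $\beta(0+)-\beta(\infty)=\frac12\mathbb E\omega^2$. Moreover, $\beta(0+)=\infty$ if and only if $\mathbb E\omega_-^2=\infty$.*

*(4) If $\mathbb P(\omega\le-z)\sim az^{-\alpha}$ as $z\to\infty$, with $a>0$ and $\alpha>1$, then $s(x)\sim\big(\frac a{(\alpha-1)x}\big)^{1/(\alpha-1)}$ as $x\downarrow0$.*

*Proof.* (1) The function $\bar\Pi(z)=\mathbb E(z-\omega)_+$ is convex and vanishes at $-\infty$. Its right derivative is the distribution function of $\omega$. On the set where it is positive, it has a concave increasing inverse, defined on $(0,\infty)$. Lemma 1 gives
$$
s(\bar\Pi(z))=\bar\Pi(z)-z=\mathbb E(\omega-z)_+ . \tag{3.4}
$$
Hence $s(x)=x-\bar\Pi^{-1}(x)$ has the stated properties and determines the law.

Conversely, given $s$, invert the concave increasing map $x\mapsto x-s(x)$ and extend the inverse by zero to the left. The result $h$ is convex, with $h(-\infty)=0$ and $h(z)-z\to0$ as $z\to\infty$. Its right derivative is thus the distribution function of some $\omega$, and $h(z)=\mathbb E(z-\omega)_+$. Since $h(z)-z=-\mathbb E\min\{\omega,z\}$, this law is centered.

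(2) Solving $x-\tau/x=z$ gives $\bar\Pi(z)=\frac12(z+\sqrt{z^2+4\tau})$. Its derivative at $z=\sqrt{2\tau}\,t$ is $\frac12+t/(2\sqrt{t^2+2})$, which is Student's distribution function.

(3) Let $\omega'$ be an independent copy of $\omega$. Substituting $x=\bar\Pi(z)$ and using (3.4),
$$
\int_0^\infty s(x)\,dx=\int_{\mathbb R}\mathbb E(\omega-z)_+\,\mathbb P(\omega'\le z)\,dz=\tfrac12\mathbb E(\omega-\omega')_+^2=\tfrac12\mathbb E\omega^2 .
$$
The part $z\le0$ corresponds to $x\le\bar\Pi(0)$ and equals $\frac12\mathbb E\omega_-^2+\frac12\bar\Pi(0)^2$. This gives the second claim.

(4) Integrating the tail gives $\bar\Pi(-z)\sim az^{1-\alpha}/(\alpha-1)$, while $s(\bar\Pi(-z))\sim z$ by (3.4). $\square$

**Discussion 2** The function $\bar\Pi$ in part (2) is the smoothing function of [8, 9], and its description by a density appears in [7]. Theorem 1 shows that the stochastic iteration performs this smoothing by itself. With such noise in each coordinate, its accumulation points solve the central path equations $x_i\,\partial_if(x)=\tau$. This noise has all moments of order $p<2$ and infinite variance, so it belongs to the regime of [1]. By part (3), no noise of finite variance produces an infinite barrier. Tail index $3/2$ produces, asymptotically, the inverse barrier $1/x$.

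### 3.3 The central path of a linear program

The classical central path ends at the analytic center of the optimal face [16]. We prove an analogue that allows equality constraints.

Let $P$ be bounded, and let $f(x)=g^\top x$ be nonconstant on $P$, with minimum $f_P$ and optimal face $P^*$. Let $\omega=\sigma Z$, where $\mathbb Ee^{i\theta^\top Z}=e^{-\|\theta\|^\alpha}$ and $1<\alpha<2$. The mean of $B$ independent copies of $Z$ has this law with $\sigma^\alpha=B^{1-\alpha}$. Define
$$
k(u,y):=\Psi(u-g)-\tfrac12\Psi(u-g+y)-\tfrac12\Psi(u-g-y),\qquad \Gamma(u):=\int_{\mathbb R^n}\frac{k(u,y)}{\|y\|^{n+\alpha}}\,dy .
$$
Up to a positive factor, $\Gamma$ is the fractional Laplacian $(-\Delta)^{\alpha/2}\Psi(\cdot-g)$.

**Theorem 3** *There is a unique rest point $x(\sigma)$, and it lies in the relative interior of $P$. With the stepsizes of Theorem 1 and $p<\alpha$, $x_t\to x(\sigma)$ almost surely. As $\sigma\downarrow0$:*

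*(1) $x(\sigma)$ converges to the unique minimizer $x^\circ$ of $\Gamma$ on $P^*$;*

*(2) $x^\circ$ lies in the relative interior of $P^*$;*

*(3) $\sigma^{-\alpha}(f(x(\sigma))-f_P)$ converges to a finite positive limit.*

*Proof.* Put
$$
\phi(u):=\tfrac12\|u\|^2-\Psi(u-g)=\min_{y\in P}\{g^\top y+\tfrac12\|y-u\|^2\}.
$$
This function is convex, with minimum $f_P$ attained exactly on $P^*$. The normal cone of $P$ at a vertex has nonempty interior, and $\Pi_P$ is constant on its translate by that vertex. Hence, for any segment, $\phi(\cdot+y)$ is strictly convex on it for all $y$ in some open ball.

It follows that $\phi_\sigma(u):=\frac12\|u\|^2-\mathbb E\Psi(u-g-\omega)$ is strictly convex. It is also coercive, and its gradient is $u-\bar\Pi(u-g)$. Its minimizer is therefore the unique rest point. Lemma 1 and Theorem 1 give the remaining opening claims.

(1) Both $\Psi$ and $\nabla\Psi$ are Lipschitz, so $|k(u,y)|\le C\min\{\|y\|^2,\|y\|\}$. By symmetry, $\phi_\sigma(u)-\phi(u)=\mathbb Ek(u,\omega)$. Lemma 7(e) and dominated convergence show that $\sigma^{-\alpha}(\phi_\sigma-\phi)\to a_0\Gamma$ uniformly. For $u\in P^*$ we have $\phi_\sigma(x(\sigma))\le\phi_\sigma(u)$ and $\phi(x(\sigma))\ge\phi(u)$. Hence every accumulation point of $x(\sigma)$ lies in $P^*$ and minimizes $\Gamma$ there. For $u\in P^*$,
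$$
k(u,y)=\tfrac12\phi(u+y)+\tfrac12\phi(u-y)-f_P-\tfrac12\|y\|^2 . \tag{3.5}
$$
Thus $\Gamma$ is strictly convex on $P^*$, which proves (1).

(2) Hoffman's bound [17] gives $s_0>0$ with $g^\top y-f_P\ge s_0\operatorname{dist}(y,P^*)$ on $P$. For $y\in P$, put $a=\operatorname{dist}(u,P^*)$ and $a'=\operatorname{dist}(y,P^*)$. Then
$$
g^\top y+\tfrac12\|y-u\|^2\ge f_P+s_0a'+\tfrac12(a-a')^2\ge f_P+\tfrac12a^2+(s_0-a)a' .
$$
The point $y=\Pi_{P^*}(u)$ attains the value $f_P+\frac12a^2$, so
$$
\Pi_P(u-g)=\Pi_{P^*}(u)\quad\text{whenever }\operatorname{dist}(u,P^*)\le s_0. \tag{3.6}
$$

Suppose $x^\circ$ is on the relative boundary of $P^*$. Let $S$ be the subspace parallel to $P^*$, and let $v\in S$ be a unit outer normal at $x^\circ$. Choose $x^*$ such that $P^*$ contains the ball of radius $r>0$ about $x^*$ in $x^*+S$. By (3.5) and monotone convergence of difference quotients, the derivative of $\Gamma$ at $x^\circ$ along $x^*-x^\circ$ is
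$$
\frac12\int\frac{(\nabla\phi(x^\circ+y)+\nabla\phi(x^\circ-y))^\top(x^*-x^\circ)}{\|y\|^{n+\alpha}}\,dy .
$$
The numerator is bounded, so the region $\|y\|>s_0$ contributes a finite amount.

For $\|y\|\le s_0$, put $q=\Pi_{P^*}(x^\circ+y)$. By (3.6), $N:=\nabla\phi(x^\circ+y)=x^\circ+y-q$ is normal to $P^*$ at $q$. Also $\|\Pi_SN\|=\operatorname{dist}(x^\circ+\Pi_Sy,P^*)\ge(v^\top y)_+$. Hence
$$
N^\top(x^*-x^\circ)=N^\top(x^*-q)+N^\top(q-x^\circ)\le-r(v^\top y)_++\|y\|^2 .
$$
Since $1<\alpha<2$, the integral equals $-\infty$. This contradicts the minimality of $x^\circ$.

(3) We have $f(x(\sigma))-f_P=\mathbb E[g^\top\Pi_P(x(\sigma)-g-\omega)-f_P]$. The integrand is bounded and continuous. By (3.6), it vanishes for $\|\omega\|\le s_0/2$ once $\sigma$ is small. By Lemma 7(e), the required limit is
$$
a_0\int\big(g^\top\Pi_P(x^\circ-g-y)-f_P\big)\|y\|^{-n-\alpha}\,dy .
$$
It is finite, and it is positive because $f$ is nonconstant on $P$. $\square$

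### 3.4 Application to the normalized update

At feasible points the merit parameter of [1] does not change. With constant step parameters, their update becomes $x\mapsto x+\min\{\kappa/\|\tilde d\|,1\}\tilde d$ for some $\kappa>0$. Its rest points satisfy $\mathbb E[\chi\tilde d]=\mathbf 0$, where $\chi:=1/\max\{\|\tilde d\|,\kappa\}$.

**Proposition 1** *Let $x$ be a rest point of the normalized update, and put $\bar\omega:=\mathbb E[\chi\omega]/\mathbb E\chi$. If $\omega$ has full support, then $x$ lies in the relative interior of $P$. In all cases there are $\lambda$ and $\mu\ge\mathbf 0$ with*
$$
\nabla f(x)+\bar\omega+A\lambda=\mu,\qquad \mu^\top x\le\tfrac14(\mathbb E\|\omega\|+\kappa)^2 .
$$

*Proof.* Reweight the law of $\omega$ by the positive density $\chi/\mathbb E\chi$. Then $x$ is a rest point of Algorithm 1 for the objective $f(u)+\bar\omega^\top u$ and the centered noise $\omega-\bar\omega$. Lemma 1 gives the first claim.

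Let $a=\mathbb E[1/\chi]\ge1/\mathbb E\chi$. Multiply (3.3) by $\chi$ and take expectations, using $\chi\|\tilde d\|\le1$ and $\chi\|\tilde d\|^2\ge1/\chi-\kappa$. For all $u\in P$ this gives
$$
(\nabla f(x)+\bar\omega)^\top(x-u)\le a(\mathbb E\|\omega\|+\kappa-a)_+\le\tfrac14(\mathbb E\|\omega\|+\kappa)^2 .
$$
Linear programming duality completes the proof. $\square$

Normalization thus replaces the variance in (3.2) by a squared first moment, at the price of shifting the gradient by $\bar\omega$. Example 1 shows that the resulting error can be of first order.

## 4 Sample Complexity Analysis

We return to (1.1) under Assumptions 1–3 and fix a finite $\rho\ge2(M_f+1)/\nu$. Each estimate is an average of $B$ samples. Constraint values and Jacobians may share their samples. Following [1], we project the gradient and Jacobian averages onto balls about the origin, here of radii $2M_f$ and $2L_c$. The constraint average is not projected.

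Put $\delta:=B^{1-p}$. The letter $C$ denotes positive constants that depend only on $p,V,M_f,L_f,L_c,L_J,\nu,\varrho,\rho$.

### 4.1 Estimation errors and the mean step

Let $e_f(x),e_c(x),e_J(x)$ be the errors of the three estimates, regarded as functions of $x$ for one draw of the samples. Note that $\mathbb Ee_c=\mathbf 0$.

**Lemma 2** *For $i\in\{f,c,J\}$ and $x,z\ge\mathbf 0$,*
$$
\|\mathbb Ee_i(x)\|\le C\delta,\qquad\mathbb E\|e_i(x)\|^p\le C\delta,\qquad\mathbb E\|e_i(x)-e_i(z)\|^p\le C\delta\|x-z\|^p .
$$

*Proof.* For the errors of the unprojected averages, this follows from Assumption 2 and Lemma 7(d). Let $\hat e$ be the unprojected gradient error, and let $U$ be the identity minus the projection. Then $e_f=\hat e-U(\nabla f+\hat e)$ and $\|e_f\|\le\|\hat e\|$. The map $U$ is nonexpansive, and $U(\nabla f+\hat e)=\mathbf 0$ unless $\|\hat e\|>M_f$. Hence
$$
\|\mathbb Ee_f\|\le\mathbb E[\|\hat e\|\mathbb I_{\{\|\hat e\|>M_f\}}]\le M_f^{1-p}\,\mathbb E\|\hat e\|^p\le C\delta .
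$$
Let $\mathcal A$ be the event that $\|\hat e(x)\|$ or $\|\hat e(z)\|$ exceeds $M_f$. Then $\mathbb P(\mathcal A)\le C\delta$ and
$$
\|e_f(x)-e_f(z)\|\le2\|\hat e(x)-\hat e(z)\|+L_f\|x-z\|\mathbb I_{\mathcal A},
$$
which gives the last bound. The Jacobian is treated in the same way. $\square$

We will repeatedly use the following consequence of Hölder's inequality:
$$
\mathbb E\|Y\|^p\le C\delta a^p,\quad\|Z\|\le C,\quad\mathbb E\|Z\|^2\le C\delta\quad\Longrightarrow\quad\mathbb E[\|Y\|\|Z\|]\le C\delta a. \tag{4.1}
$$
It holds because the conjugate exponent $p'=p/(p-1)$ is at least $2$, so that $\mathbb E\|Z\|^{p'}\le C\delta$.

At an iterate $x$, let $(d,\lambda,\mu,r)$ solve (2.2) with exact data. Write $\Delta d=\tilde d-d$, and similarly for the other quantities. Put $e=\|e_f\|+\|e_c\|+\|e_J\|$. Since $x+\tilde d=\Pi_+(x-\tilde\nabla f-\tilde\nabla c\tilde\lambda)$, all sampled and exact steps and multipliers are bounded by $C$.

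**Lemma 3** *At every iterate, $\|\Delta d\|^2\le Ce$. There is also a constant $\theta>0$ such that $\|d\|\le\theta$ implies*
$$
\|\lambda\|\le\rho/2,\qquad\|\Delta d\|+\|\Delta\lambda\|+\|\Delta\mu\|\le C\min\{e,1\}.
$$

*Proof.* Subtracting the two systems (2.2) gives
$$
\Delta d+e_f+e_J\tilde\lambda+\nabla c\,\Delta\lambda=\Delta\mu,\qquad\Delta r=e_c+e_J^\top\tilde d+\nabla c^\top\Delta d. \tag{4.2}
$$
Also $\Delta\mu^\top\Delta d\le0$ and $\Delta\lambda^\top\Delta r\ge0$. Taking the inner product of the first equation with $\Delta d$ therefore yields
$$
\|\Delta d\|^2\le Ce(\|\Delta d\|+\|\Delta\lambda\|), \tag{4.3}
$$
which proves the first claim.

Next let $\|d\|\le1$ and put $t=\|r\|/\rho$. By (2.2), $\nabla c\,r=t(\mu-d-\nabla f)$ and $x+d=\Pi_+(x+d-t\mu)$. Assumption 3(a) and the choice of $\rho$ give
$$
\nu\|c\|\le2\|d\|+\|\nabla c\,c-t\mu\|\le(2+L_c^2)\|d\|+\tfrac\nu2(\|c\|+L_c\|d\|).
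$$
So $\|c\|\le C\|d\|$. Since $\nabla f+\nabla c\lambda-\mu=-d$ and $\mu^\top x=-\mu^\top d$, we get $\operatorname{Res}(x)\le C\|d\|$. Choose $\theta\le\min\{1,\varrho/2\}$ so that $\|d\|\le\theta$ implies $\operatorname{Res}(x)\le\varrho$.

Let $\|d\|\le\theta$. Then Assumption 3(b) applies and $\mu_{\mathcal I}=\mathbf 0$. Thus $\nu\|\lambda\|\le M_f+1$, so $\|\lambda\|\le\rho/2$. If $\|\Delta d\|\le\varrho/2$, then $\tilde\mu_{\mathcal I}=\mathbf 0$ too, and (4.2) gives $\nu\|\Delta\lambda\|\le\|\Delta d\|+Ce$. Otherwise $\|\Delta\lambda\|\le2\rho\le4\rho\|\Delta d\|/\varrho$. In both cases (4.3) becomes $\|\Delta d\|^2\le Ce(\|\Delta d\|+e)$. This bounds $\Delta d$, then $\Delta\lambda$, and then $\Delta\mu$ by $Ce$. All three are also bounded by $C$. $\square$

We call an iterate *near-stationary* if $\|d\|\le\theta$. By Lemmas 2 and 3, there is a constant $C_0$ such that at these iterates
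$$
\mathbb E[\|\Delta d\|^2+\|\Delta\lambda\|^2+\|\Delta\mu\|^2]\le C_0\delta. \tag{4.4}
$$
The mean step may still differ from $d$ at first order. The next lemma avoids this comparison by using the mean multipliers.

**Lemma 4** *At a near-stationary iterate, $\operatorname{Res}(x)\le C(\|\bar d\|+\delta)$.*

*Proof.* Let $\bar\lambda=\mathbb E\tilde\lambda$ and $\bar\mu=\mathbb E\tilde\mu\ge\mathbf 0$. Taking expectations in (2.2) and in the definition of $\tilde r$ gives
$$
\begin{aligned}
\nabla f+\nabla c\bar\lambda-\bar\mu&=-\bar d-\mathbb Ee_f-(\mathbb Ee_J)\lambda-\mathbb E[e_J\Delta\lambda],\\
\bar\mu^\top x&=-\bar\mu^\top\bar d-\mathbb E[(\tilde\mu-\bar\mu)^\top(\tilde d-\bar d)],\\
c&=-\nabla c^\top\bar d-(\mathbb Ee_J)^\top d-\mathbb E[e_J^\top\Delta d]+\mathbb E\tilde r .
\end{aligned}
$$
Since $\|\lambda\|\le\rho/2$, we have $r=\mathbf 0$, and (4.2) gives $\|\tilde r\|\le Ce$. If $\tilde r\ne\mathbf 0$, then $\|\tilde\lambda\|=\rho$ and $\|\Delta\lambda\|\ge\rho/2$. Thus $\|\tilde r\|\le Ce\|\Delta\lambda\|$ always holds. By Lemma 2, (4.1) and (4.4), every term after the first on each right side has norm at most $C\delta$. $\square$

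### 4.2 An approximate barrier

It remains to show that the iteration makes $\bar d$ small. We split a trial point into its mean $u$ and a fluctuation $D$, and minimize over $D$. Restricting the variances of $D$ and of the multiplier makes the result insensitive to the point of linearization.

On the probability space of one draw of the samples, define sets of random vectors
$$
\begin{aligned}
\mathcal D(u)&:=\{D:\ \mathbb ED=\mathbf 0,\ u+D\ge\mathbf 0,\ \|D\|\le2M_d,\ \mathbb E\|D\|^2\le C_0\delta\},\\
\mathcal L&:=\{\Lambda:\ \|\Lambda\|\le\rho,\ \mathbb E\|\Lambda-\mathbb E\Lambda\|^2\le C_0\delta\},
\end{aligned}
$$
where $M_d=2M_f+2\rho L_c$ bounds $\|\tilde d\|$. For $x,u\ge\mathbf 0$, let
$$
\ell_x(u,D,\Lambda):=f(x)+\mathbb E\Big[\tilde\nabla f(x)^\top(u-x+D)+\tfrac12\|D\|^2+\Lambda^\top\big(\tilde c(x)+\tilde\nabla c(x)^\top(u-x+D)\big)\Big].
$$
The function $u\mapsto\inf_{D\in\mathcal D(u)}\sup_{\Lambda\in\mathcal L}\ell_x$ is convex, being a partial infimum of a jointly convex function. Let $Q_x$ be its closure. We compare it with the exact model
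$$
M_x(u):=f(x)+\nabla f(x)^\top(u-x)+\rho\|c(x)+\nabla c(x)^\top(u-x)\|.
$$

**Lemma 5** *For $x,z,u\ge\mathbf 0$:*

*(1) $|Q_x(u)-M_x(u)|\le C\delta(1+\|u-x\|)$;*

*(2) $Q_x(u)\le Q_z(u)+C(\|x-z\|+\delta)(\|u-x\|+\|u-z\|)$;*

*(3) if $x$ is a near-stationary iterate and $y=x+\bar d$, then $Q_x(u)\ge Q_x(y)-\bar d^\top(u-y)$.*

*Proof.* All three statements are preserved by closure, so we prove them before taking it. Write $\bar\Lambda=\mathbb E\Lambda$, $\Lambda^\circ=\Lambda-\bar\Lambda$ and $\varphi=f+\bar\Lambda^\top c$. Since $D$, $\Lambda^\circ$ and $e_c$ are centered,
$$
\ell_x=\varphi(x)+\nabla\varphi(x)^\top(u-x)+\tfrac12\mathbb E\|D\|^2+\mathbb E[e_f(x)+e_J(x)\Lambda]^\top(u-x)+h(x),
$$
where
$$
h(x):=\mathbb E\big[e_f(x)^\top D+\Lambda^{\circ\top}e_c(x)+\Lambda^{\circ\top}\nabla c(x)^\top D+\Lambda^\top e_J(x)^\top D\big].
$$
Apply the Cauchy–Schwarz inequality to the third term of $h$, and Lemma 2 with (4.1) to all terms containing an error. Uniformly in $D$ and $\Lambda$,
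$$
\|\mathbb E[e_f(x)+e_J(x)\Lambda]\|\le C\delta,\qquad|h(x)|\le C\delta,\qquad|h(x)-h(z)|\le C\delta\|x-z\|.
$$
The supremum of $\varphi(x)+\nabla\varphi(x)^\top(u-x)$ over $\mathcal L$ is $M_x(u)$, and $\mathbf 0\in\mathcal D(u)$. This proves (1).

The gradient of $\varphi$ is $(L_f+\rho L_J)$-Lipschitz. By (A.4) and the bounds above, $\ell_x-\ell_z$ is at most the error term in (2). The sets $\mathcal D(u)$ and $\mathcal L$ do not depend on $x$ or $z$, so (2) follows.

For (3), put $D^*=\tilde d-\bar d$. By (4.4), $D^*\in\mathcal D(y)$ and $\tilde\lambda\in\mathcal L$. Let
$$
q(s)=\tilde\nabla f^\top s+\tfrac12\|s\|^2+\tilde\lambda^\top(\tilde c+\tilde\nabla c^\top s).
$$
By (2.2), $q(s)\ge q(\tilde d)+\frac12\|s-\tilde d\|^2$ for every $s\ge-x$. Insert $s=u-x+D$ with $D\in\mathcal D(u)$, take expectations, and use Jensen's inequality:
$$
\ell_x(u,D,\tilde\lambda)+\tfrac12\|u-x\|^2\ge\ell_x(y,D^*,\tilde\lambda)+\tfrac12\|\bar d\|^2+\tfrac12\|u-y\|^2 .
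$$
Because $\tilde\lambda^\top\tilde r=\rho\|\tilde r\|$, the multiplier $\tilde\lambda$ maximizes $\ell_x(y,D^*,\cdot)$ over $\mathcal L$. Thus $\ell_x(y,D^*,\tilde\lambda)\ge Q_x(y)$. Expanding $\|u-x\|^2=\|u-y+\bar d\|^2$ and taking the infimum over $D$ proves (3). $\square$

### 4.3 Complexity bounds with mini-batch estimation

**Theorem 4** *Suppose Assumptions 1–3 hold. There is a constant $\eta_0>0$ with the following property. Run Algorithm 1 with any batch size $B$ and a constant stepsize $\eta\le\eta_0$, and draw $R$ uniformly from $\{1,\dots,T\}$. Then*
$$
\mathbb E\min\{\operatorname{Res}(x_R),1\}\le C\left(\sqrt{\frac{1+\Phi_1}{\eta T}}+\sqrt{\eta B^{1-p}}+B^{1-p}\right),
$$
*where $\Phi_1=f(x_1)-f^*+\rho\|c(x_1)\|$. The constants $C$ and $\eta_0$ do not depend on $n$, $m$, $B$ or $T$.*

*Proof.* We may assume that $\delta$ is below any fixed constant, since otherwise the claim is trivial. By Lemma 5(1),
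$$
\big|Q_u(u)-f(u)-\rho\|c(u)\|\big|\le C\delta .
$$
By Lemma 5(2), Lemma 6 applies on $\mathbb R^n_+$ with $L=C$ and $\delta_1=C\delta$. Its function $W$ satisfies $W(x_1)-\inf W\le\Phi_1+C$. At $x=x_t$,
$$
\mathbb E_tW(x_{t+1})\le W(x)+\eta\,w^\top\bar d+\tfrac K2\eta^2\,\mathbb E_t\|\tilde d\|^2 .
$$

*Near-stationary iterates.* By Lemma 5(3), condition (A.2) holds for $\bar d$ with $\delta_2=0$. Hence $w^\top\bar d\le-\frac12\|\bar d\|^2+C\delta^2$. By (4.4), $\mathbb E_t\|\tilde d\|^2\le\|\bar d\|^2+C_0\delta$. For $\eta\le1/(2K)$, the expected change of $W$ is therefore at most
$$
-\tfrac\eta4\|\bar d\|^2+C\eta(\delta^2+\eta\delta).
$$

*Other iterates.* Here $\|d\|>\theta$. The exact step satisfies $M_x(u)\ge M_x(x+d)-d^\top(u-x-d)$ for $u\ge\mathbf 0$. By Lemma 5(1), condition (A.2) holds for $d$ with $\delta_2=C\delta$. Thus $w^\top d\le-\frac12\theta^2+C\delta$ and $\|w\|\le C$. The first part of Lemma 3 gives $\|\bar d-d\|\le C\delta^{1/(2p)}$. So $w^\top\bar d\le-\theta^2/4$ for small $\delta$. For $\eta\le\theta^2/(4KM_d^2)$, the expected change of $W$ is at most $-\eta\theta^2/8$.

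Using Lemma 4 in the first case, we obtain in both cases
$$
\mathbb E_tW(x_{t+1})\le W(x_t)-\frac\eta C\min\{\operatorname{Res}(x_t),1\}^2+C\eta(\delta^2+\eta\delta).
$$
Summing over $t$ and applying Jensen's inequality completes the proof. $\square$

**Corollary 1** *Suppose in addition that $\|c\|\le M_c$ at the iterates, as in [1]. With $B\asymp\epsilon^{-1/(p-1)}$, $\eta\asymp\epsilon$ and $T\asymp\epsilon^{-3}$, we have $\mathbb E\operatorname{Res}(x_R)\le\epsilon$. Each of the three oracles is sampled $\mathcal O(\epsilon^{-(3p-2)/(p-1)})$ times.*

*Proof.* Zero multipliers give $\operatorname{Res}\le\max\{M_f,M_c\}$, so removing the truncation costs a constant factor. With suitable proportionality constants, each term in Theorem 4 is a small multiple of $\epsilon$. The number of samples is $BT$. $\square$

The dependence on the batch size cannot be improved for this method.

**Proposition 2** *For every $B$ there is an instance satisfying Assumptions 1–3, with constants independent of $B$, on which $\mathbb E\operatorname{Res}(x_t)\ge B^{1-p}/32$ for all $t$ and all deterministic stepsizes.*

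*Proof.* Take $n=1$, no equality constraints, $x_1=1$ and $\mathbf F(x;\xi)=(1+\xi)x$. Let $\xi=\pm2B$ with probability $\frac12(2B)^{-p}$ each, and $\xi=0$ otherwise. Then $M_f=V=1$, and $\operatorname{Res}(x)=x/(1+x)$ is concave.

With probability at least $\frac14B(2B)^{-p}\ge\delta/16$, a batch contains exactly one nonzero sample and that sample is negative. In that case $\tilde d_t=1$, so $\operatorname{Res}(x_t+\tilde d_t)\ge\frac12$. Concavity gives
$$
\mathbb E\operatorname{Res}(x_{t+1})\ge(1-\eta_t)\,\mathbb E\operatorname{Res}(x_t)+\eta_t\delta/32,
$$
and the claim follows by induction. $\square$

**Discussion 3** Han et al. [1] ask whether their mini-batch bound for the constraint oracles, $\mathcal O(\epsilon^{-7})$ as $p\uparrow2$, can be lowered to $\mathcal O(\epsilon^{-6})$. Corollary 1 gives $\mathcal O(\epsilon^{-4})$, with batches of size $\epsilon^{-1}$ in place of $\epsilon^{-5}$. It uses a different step, and it uses the smoothness of the noise that [1] assumes only for its SPIDER variant. Compared with that variant, it needs fewer constraint samples and fewer samples in total for every $p$, but more iterations and more objective gradients. We do not claim that the total is optimal among methods that use variance reduction.

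## 5 Examples

Three examples show what Theorem 4 depends on. Let $\sigma=B^{(1-p)/p}$. In each example, the scalar noise of one sample equals $-(4B-1)\sigma$ with probability $1/(4B)$ and equals $\sigma$ otherwise. It is centered, and its $p$th moment is at most $5$. Its batch mean $\omega$ equals $\sigma$ with probability at least $3/4$ and is at most $-3\sigma$ otherwise.

**Example 1 (normalization).** Take $f(x)=\sqrt{1+(x-2)^2}$ on $\mathbb R_+$, gradient error $\omega$, and the normalized update with $\kappa\le\sigma/2$. If $f'(x)\ge-\sigma/2$, then $x\ge\kappa$, and the move equals $-\kappa$ with probability at least $3/4$. The mean move is then negative. Every rest point therefore has $f'(x)<-\sigma/2$, and so $\operatorname{Res}(x)>\sigma/2$. The mechanism is the known bias of clipping under skewed noise [18].

**Example 2 (regularized normal step).** Write $x=(y,z)$ and take $f=z$ and $c=y+z-2$, with solution $x^*=(2,0)$. Let $\tilde c=c+\omega$, with exact derivatives. With regularization parameter $1$, the normal step of [1] is
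$$
\tilde v=\arg\min_{v\ge-x}\ \tfrac12(\tilde c+\nabla c^\top v)^2+\tfrac12\|v\|^2,
$$
and their total step satisfies $\nabla c^\top\tilde d=\nabla c^\top\tilde v$. At $x^*$, this quantity equals $-\omega/2$ for $\omega=\sigma$ and $-2\omega/3$ for $\omega<0$. Its mean is $\frac16\mathbb E\omega_+\ge\sigma/8$.

The map $x\mapsto x+\tilde v$ is a proximal map, so $\tilde v$ is nonexpansive in $x$. Hence, even without normalization, every rest point is at distance at least $\sigma/12$ from $x^*$. If $\operatorname{Res}(x)<a\le1/4$, the multiplier of $z$ is at least $1/2$, so $z\le2a$ and $|y-2|\le3a$. Every rest point therefore has $\operatorname{Res}(x)\ge\sigma/60$.

**Example 3 (dependent constraints).** Take $n=m=1$ and $\mathbf C(x;\zeta)=\zeta\sin x$, with $L_c=1$ and $\rho\ge1$. Then $c\equiv0$, so Assumption 3(a) holds and Assumption 3(b) fails. Let $f$ be exact with $f'(0)=-\sigma$. At $x=0$ we have $\tilde c=0$ and $|\tilde\nabla c|\ge\sigma$, so (2.1) gives $\tilde d=0$. Algorithm 1 started there never moves, and its residual is $\sigma$.

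## 6 Conclusion

With a fixed batch size, noise turns the bounds in a stochastic SQP method into a barrier whose shape is set by the tail of the noise. For exact affine constraints and additive noise, we identified this barrier and, for linear programs, the end of its central path. For nonlinear expectation constraints, an approximate barrier gives the sharp residual order $B^{1-p}$.

We have not treated varying Hessian approximations. We also do not know whether Theorem 4 remains true when the noise is not Lipschitz in $p$th mean.

## A Technical Lemmas

The following lemma adapts the Moreau envelope argument of [13] to damped steps and inexact models.

**Lemma 6** *Let $X$ be closed and convex, and let $Q_x$, $x\in X$, be proper closed convex functions on $X$ such that, for all $x,z,u\in X$,*
$$
Q_x(u)\le Q_z(u)+(L\|x-z\|+\delta_1)(\|u-x\|+\|u-z\|). \tag{A.1}
$$
*Suppose $Q(u):=Q_u(u)$ is bounded below. Put $K=(2L+1)^2+2L+3$ and $W(x)=\min_{u\in X}\{Q(u)+\frac K2\|u-x\|^2\}$. For each $x\in X$ there is a vector $w$ such that*
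$$
W(x+s)\le W(x)+w^\top s+\tfrac K2\|s\|^2\quad\text{for all }s.
$$
*Moreover, if $\delta_2\in[0,1]$ and $y=x+d\in X$ satisfy*
$$
Q_x(u)\ge Q_x(y)-d^\top(u-y)-\delta_2(1+\|u-x\|)\quad\text{for all }u\in X, \tag{A.2}
$$
*then*
$$
w^\top d\le-\tfrac12\|d\|^2+12\delta_1^2+2\delta_2,\qquad\|w\|\le K^2\|d\|+K\sqrt{12\delta_1^2+2\delta_2}. \tag{A.3}
$$

*Proof.* By (A.1), the models have a common domain and $Q(u)\ge Q_z(u)-(L\|u-z\|+\delta_1)\|u-z\|$. So $Q$ is lower semicontinuous, and the minimum defining $W(x)$ is attained at some $z$. Put $a=z-x$ and $w=-Ka$. Using $z$ as a candidate for $W(x+s)$ gives the quadratic upper bound.

Let $z_t=z+t(y-z)$ for $t\in(0,1]$. By (A.1) and convexity,
$$
Q(z_t)\le(1-t)Q_z(z)+tQ_z(y)+(Lt\|y-z\|+\delta_1)\,t\|y-z\|.
$$
Comparing $z_t$ with the minimizer $z$ and letting $t\downarrow0$ gives
$$
Q_z(y)\ge Q_z(z)+w^\top(d-a)-\delta_1\|d-a\|.
$$
Add (A.2) with $u=z$. By (A.1),
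$$
Q_z(y)-Q_x(y)+Q_x(z)-Q_z(z)\le2(L\|a\|+\delta_1)(\|a\|+\|d\|).
$$
Hence
$$
w^\top d\le-K\|a\|^2-\|d\|^2+a^\top d+(2L\|a\|+3\delta_1)(\|a\|+\|d\|)+\delta_2(1+\|a\|).
$$
Now use
$$
\begin{aligned}
(2L+1)\|a\|\|d\|&\le\tfrac14\|d\|^2+(2L+1)^2\|a\|^2,&\qquad3\delta_1\|d\|&\le\tfrac14\|d\|^2+9\delta_1^2,\\
3\delta_1\|a\|&\le\|a\|^2+3\delta_1^2,&\delta_2\|a\|&\le\|a\|^2+\delta_2 .
\end{aligned}
$$
This gives $w^\top d\le-\frac12\|d\|^2-\|w\|^2/K^2+12\delta_1^2+2\delta_2$, which implies both parts of (A.3). $\square$

To verify (A.1), we use the following estimate. If $\nabla\varphi$ is $L_\varphi$-Lipschitz, then
$$
\varphi(x)+\nabla\varphi(x)^\top(u-x)-\varphi(z)-\nabla\varphi(z)^\top(u-z)\le2L_\varphi\|x-z\|(\|u-x\|+\|u-z\|). \tag{A.4}
$$
Indeed, the left side is at most $\frac12L_\varphi\|x-z\|^2+L_\varphi\|x-z\|\|u-z\|$.

**Lemma 7 (known results)**

*(a) [10] If $\psi$ is convex on $\mathbb R^n$ with nonexpansive gradient, then $\psi^*-\frac12\|\cdot\|^2$ is proper, closed and convex, and its proximal map is $\nabla\psi$.*

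*(b) [19] If nonnegative adapted sequences satisfy $\mathbb E_tW_{t+1}\le W_t-a_t+b_t$ and $\sum_tb_t<\infty$ almost surely, then $\sum_ta_t<\infty$ almost surely.*

*(c) [20] If martingale differences satisfy $\sum_t\mathbb E_t\|X_t\|^p<\infty$ almost surely for some $p\in(1,2]$, then $\sum_tX_t$ converges almost surely.*

*(d) [1, Lemma 13] Independent centered random vectors satisfy $\mathbb E\|\sum_iX_i\|^p\le2\sum_i\mathbb E\|X_i\|^p$ for $p\in(1,2)$. For $p=2$ this follows from orthogonality.*

*(e) [21] The density $q_1$ of the stable vector $Z$ in Section 3.3 is positive and bounded, and $q_1(y)\sim a_0\|y\|^{-n-\alpha}$ as $\|y\|\to\infty$, for some $a_0>0$. By scaling, the density $q_\sigma$ of $\sigma Z$ satisfies $\sigma^{-\alpha}q_\sigma(y)\le C\|y\|^{-n-\alpha}$, and $\sigma^{-\alpha}q_\sigma(y)\to a_0\|y\|^{-n-\alpha}$ as $\sigma\downarrow0$ for $y\ne\mathbf 0$.*
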